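# Existence of Worst-Case Robust Controls under Saturated Implementation Errors: A Sharp Threshold for the Laplace Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Robin boundary control problem of tracking type is considered on a smooth domain. The control suffers an implementation error of size at most $\delta>0$, and both the intended and the implemented control obey constant bounds $a,b$ with $b-a>\delta$. For the Laplace equation, a worst-case optimal control is shown to exist for every desired state if and only if $\nu(\min\{b,-a\}-\delta)\ge2\delta\kappa$. Here $\nu$ is the control cost and $\kappa$ is the boundary maximum of the Robin torsion function. In this range the solution is unique, although the value function is never weakly lower semi-continuous. If $\delta<\min\{b,-a\}$ and a smooth monotone nonlinearity with nowhere vanishing second derivative is added, the threshold disappears: for every sufficiently large $\nu$, some desired state admits no solution.

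## 1 Introduction

An actuator rarely delivers exactly the requested value, but even an inaccurate actuator cannot leave its range $[a,b]$. If $t\in[a,b]$ is requested and the error is at most $\delta$, the delivered value lies between

$$\ell(t)=\max\{t-\delta,a\}\quad\text{and}\quad h(t)=\min\{t+\delta,b\}.$$

With $U_{\rm ad}=\{u\in L^\infty(\Gamma):a\le u\le b\}$, this leads to the worst-case problem

$$\min_{u\in U_{\rm ad}}\varphi(u),\qquad \varphi(u)=\max_{\ell(u)\le v\le h(u)}\frac12\|y_v-y_d\|^2_{L^2(\Omega)}+\frac\nu2\|u\|^2_{L^2(\Gamma)},\tag{1.1}$$

where the state $y_v$ solves

$$-\Delta y+d(x,y)=0\ \text{ in }\Omega,\qquad \partial_ny+y=v\ \text{ on }\Gamma.\tag{1.2}$$

Herzog and Schmidt [2012] prove existence when the saturation is ignored, by showing that the value function is weakly lower semi-continuous. In their Remark 3.10 they introduce the saturated uncertainty set and observe that it lacks the inner semi-continuity which their method requires. They do not decide whether solutions exist. We therefore ask: *for which data does (1.1) have a solution for every desired state $y_d$?*

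Our main result, Theorem 3.1, answers this question for smooth $\Omega$, $d\equiv0$ and $0<\delta<b-a$. Let $\tau$ solve $-\Delta\tau=1$ in $\Omega$ and $\partial_n\tau+\tau=0$ on $\Gamma$. Then (1.1) is solvable for all $y_d$ if and only if

$$\nu\,\big(\min\{b,-a\}-\delta\big)\ \ge\ 2\,\delta\,\kappa,\qquad \kappa:=\max_\Gamma\tau.\tag{1.3}$$

Under (1.3), $\varphi$ is not weakly lower semi-continuous for any $y_d$ (Proposition 3.6). Hence no refinement of the semi-continuity approach can give this result.

For semilinear equations, a condition like (1.3) remains sufficient, with a constant depending on $y_d$ (Theorem 2.5). This dependence cannot be removed. If $d_{yy}$ has no zero and $\delta<\min\{b,-a\}$, then every sufficiently large $\nu$ admits a desired state without solution (Theorem 3.7).

Several tools come from earlier work. Relaxation of games in which the opponent reacts to the value of the control goes back to Warga [1972, Chapters IX and X], see also Palladino [2016]. Minimum principles with a measure on the worst cases are known for ordinary differential equations, see Warga [1972] and Vinter [2005]. Lou [2003] proves existence for nonconvex elliptic problems without an opponent by showing that relaxed solutions are ordinary controls. Ties in a pointwise minimization are a known source of non-existence, for instance for $L^0$ costs (Wachsmuth [2019]). Pighin [2023] constructs desired states for which a nonlinearity destroys uniqueness. To our knowledge, neither (1.3) nor its failure for semilinear equations has been observed before. The main work lies in constructing desired states for which two global worst cases force the control to oscillate.

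A simple example shows why oscillation pays. Let $d\equiv0$, $\nu=0$, $y_d=0$ and $-a=b\ge\delta$. The control $u\equiv0$ has worst-case cost $|\Omega|\delta^2/2$. At a bound, however, the error can act in one direction only. If $u$ alternates rapidly between $\pm b$ in equal proportions, the local averages of $v$ are confined to $[-\delta/2,\delta/2]$, so the error is halved. The cost tends to the infimum $|\Omega|\delta^2/8$, which is not attained, see Proposition 3.3 and its proof.

## 2 Relaxation of the Value Function and Existence of Solutions

The following assumption holds throughout.

**Assumption 2.1.**

- (E1) $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded domain with $C^\infty$ boundary $\Gamma$.
- (E2) $0<\delta<b-a$ and $\nu\ge0$.
- (E3) $d\in C^\infty(\overline\Omega\times\mathbb R)$ and $d_y\ge0$.
- (E4) $y_d\in L^s(\Omega)$ for a fixed $s\in[2,\infty)$, where $s>N/2$ unless $d\equiv0$.

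We suppress the argument $x$ of $d$ and write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Weak convergence refers to $L^2(\Gamma)$, and $q^\pm=\max\{\pm q,0\}$.

### 2.1. Properties of the State Equation.

The map $v\mapsto y_v$ is continuously differentiable from $L^\infty(\Gamma)$ into $H^1(\Omega)\cap C(\overline\Omega)$, see [Tröltzsch, 2010, Chapter 4]. By the comparison principle, it is order preserving and nonexpansive in the supremum norms. On $U_{\rm ad}$, $v_n\rightharpoonup v$ implies $y_{v_n}\rightharpoonup y_v$ in $H^1(\Omega)$ [Herzog and Schmidt, 2012, Lemma 3.8]. Being uniformly bounded, the states then converge strongly in every $L^p(\Omega)$, $p<\infty$.

Let $S:L^2(\Gamma)\to L^2(\Omega)$ be the solution operator for $d\equiv0$. It is compact and injective, and $S1=1$. We put $J(v)=\frac12\|y_v-y_d\|^2$ and define the adjoint state $q_v\in W^{2,s}(\Omega)$ by

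$$-\Delta q_v+d_y(y_v)\,q_v=y_v-y_d\ \text{ in }\Omega,\qquad\partial_nq_v+q_v=0\ \text{ on }\Gamma.$$

**Lemma 2.2.** *Let $v,v'\in U_{\rm ad}$.*

*(a) The difference $q_v-q_{v'}$ is continuous on $\overline\Omega$ and tends to zero uniformly as $v'\rightharpoonup v$. There is $L>0$, independent of $v,v',\nu,\delta$, such that*

$$\|q_v-q_{v'}\|_{C(\Gamma)}\le L\,\|v-v'\|_{L^\infty(\Gamma)}.\tag{2.1}$$

*(b) The remainder $R_v(v'):=J(v')-J(v)-\int_\Gamma q_v(v'-v)$ satisfies*

$$R_v(v')=\tfrac12\|y_{v'}-y_v\|^2-\int_\Omega q_v\big[d(y_{v'})-d(y_v)-d_y(y_v)(y_{v'}-y_v)\big].\tag{2.2}$$

*(c) $C^{-1}\|S(v'-v)\|\le\|y_{v'}-y_v\|\le C\|S(v'-v)\|$, with $C$ independent of $v,v'$.*

*(d) For fixed $v$, the affine map $y_d\mapsto q_v|_\Gamma$ takes $L^s(\Omega)$ onto $W^{2-1/s,s}(\Gamma)$, and its linear part has a bounded right inverse.*

*Proof.* (a): We have

$$(-\Delta+d_y(y_v))(q_v-q_{v'})=y_v-y_{v'}-(d_y(y_v)-d_y(y_{v'}))\,q_{v'}.$$

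By (E4), either $d\equiv0$ or the adjoint states are uniformly bounded. The right-hand side is thus bounded by $C|y_v-y_{v'}|$. Hence $\|q_v-q_{v'}\|_{C(\overline\Omega)}\le C\|y_v-y_{v'}\|_{L^N(\Omega)}$, which gives all claims.

(b): Test the adjoint equation with $z=y_{v'}-y_v$ and the equation for $z$ with $q_v$.

(c): We have $-\Delta z+\tilde dz=0$ with $0\le\tilde d\le C$. With $z_0=S(v'-v)$, the difference $z-z_0$ has homogeneous Robin data. It solves both $-\Delta(z-z_0)=-\tilde dz$ and $(-\Delta+\tilde d)(z-z_0)=-\tilde dz_0$. Thus $\|z-z_0\|\le C\min\{\|z\|,\|z_0\|\}$.

(d): The map $w\mapsto(w|_\Gamma,\partial_nw)$ from $W^{2,s}(\Omega)$ to $W^{2-1/s,s}(\Gamma)\times W^{1-1/s,s}(\Gamma)$ has a bounded right inverse [Grisvard, 1985, Theorem 1.5.1.2]. Given $g$, take $w$ with traces $(g,-g)$ and set $y_d=y_v+\Delta w-d_y(y_v)w$. ☐

Identities like (2.2) also underlie the global optimality conditions of Ahmad Ali et al. [2016]. We choose representatives of the traces $q_v|_\Gamma$ so that all their differences are continuous.

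### 2.2. Relaxed Controls.

Let $\mathcal M$ be the set of measurable families $\mu=(\mu_x)_{x\in\Gamma}$ of probability measures on $[a,b]$. It carries the weak-$*$ topology given by

$$\langle\mu,H\rangle=\int_\Gamma\int_{[a,b]}H(x,t)\,\mathrm d\mu_x(t)\,\mathrm ds(x),\qquad H\in L^1(\Gamma;C[a,b]).$$

We write $\mathsf D_t$ for the Dirac measure at $t$ and identify $u\in U_{\rm ad}$ with $(\mathsf D_{u(x)})_x$. The set $\mathcal M$ is convex, compact and metrizable, and $U_{\rm ad}$ is dense in it [Warga, 1972, Chapter IV].

For $f\in C[a,b]$, the function $f_\mu(x)=\int f\,\mathrm d\mu_x$ depends weakly continuously on $\mu$. Besides $h$ and $\ell$, we use this notation for

$$m=\tfrac12(h+\ell),\qquad r=\tfrac12(h-\ell),\qquad\text{where }\ \delta/2\le r\le\delta.$$

The *relaxed value function* is

$$\Phi(\mu)=\max_{\ell_\mu\le v\le h_\mu}J(v)+\frac\nu2\langle\mu,t^2\rangle.$$

It coincides with $\varphi$ on $U_{\rm ad}$. The maximizers $v$ form the nonempty, weakly compact set $W(\mu)$ of *worst cases*.

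**Proposition 2.3.** *$\Phi$ is continuous, and hence $\min_{\mathcal M}\Phi=\inf_{U_{\rm ad}}\varphi$. If $\mu^n\to\mu$ and $W(\mu^n)\ni v_n\rightharpoonup v$, then $v\in W(\mu)$.*

*Proof.* Let $\mu^n\to\mu$. Every $v$ between $\ell_\mu$ and $h_\mu$ has a unique representation

$$v=\theta h_\mu+(1-\theta)\ell_\mu,\qquad0\le\theta\le1.\tag{2.3}$$

It is the weak limit of $\theta h_{\mu^n}+(1-\theta)\ell_{\mu^n}$. As $J$ is weakly continuous, $\Phi(\mu)\le\liminf\Phi(\mu^n)$. This is the argument of [Herzog and Schmidt, 2012, Theorem 2.5 (b)], which becomes available in $\mathcal M$.

Conversely, every weak limit point of worst cases $v_n\in W(\mu^n)$ lies between $\ell_\mu$ and $h_\mu$. This gives $\limsup\Phi(\mu^n)\le\Phi(\mu)$ and the last claim. ☐

### 2.3. A Sufficient Condition for Existence.

We introduce the Hamiltonians

$$\mathcal H_{\alpha,\beta}(t)=\frac\nu2t^2+\alpha\,h(t)-\beta\,\ell(t),\qquad H_v(x,t)=\mathcal H_{q_v^+(x),\,q_v^-(x)}(t).$$

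The function $\mathcal H_{\alpha,\beta}$ has a concave kink at $b-\delta$ if $\alpha>0$, and one at $a+\delta$ if $\beta>0$. No value of $\nu$ removes these kinks.

**Lemma 2.4.** *Let $v\in W(\mu)$ be written as in (2.3). Then $\theta=1$ a.e. on $\{q_v>0\}$ and $\theta=0$ a.e. on $\{q_v<0\}$. For $\mu'\in\mathcal M$ and $v'=\theta h_{\mu'}+(1-\theta)\ell_{\mu'}$,*

$$\Phi(\mu')\ge\Phi(\mu)+\langle\mu'-\mu,H_v\rangle+R_v(v').\tag{2.4}$$

*Proof.* The first claim is the first-order condition for a maximizer of $J$. It yields $q_v(v'-v)=q_v^+(h_{\mu'}-h_\mu)-q_v^-(\ell_{\mu'}-\ell_\mu)$. Insert this into $\Phi(\mu')\ge J(v')+\frac\nu2\langle\mu',t^2\rangle$. ☐

**Theorem 2.5** (Existence of Solutions). *With $L$ from (2.1), suppose that*

$$\nu\,(\min\{b,-a\}-\delta)\ge2\,\delta L.$$

*Then every minimizer of $\Phi$ belongs to $U_{\rm ad}$. Problem (1.1) has a solution, and every minimizing sequence has a subsequence converging strongly in $L^2(\Gamma)$ to a solution. If $d\equiv0$, the solution is unique.*

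*Proof.* Let $\mu$ minimize $\Phi$.

*Step 1: A minimum principle.* Fix $\mu'\in\mathcal M$, put $\mu^\varepsilon=\mu+\varepsilon(\mu'-\mu)$, and choose $v_\varepsilon\in W(\mu^\varepsilon)$. By (2.2), $|R_v(v')|\le C\|v'-v\|_{L^\infty(\Gamma)}^2$. Hence (2.4), applied at $\mu^\varepsilon$, gives

$$0\ge\Phi(\mu)-\Phi(\mu^\varepsilon)\ge-\varepsilon\langle\mu'-\mu,H_{v_\varepsilon}\rangle-C\varepsilon^2.$$

Letting $\varepsilon\searrow0$ along a subsequence, we obtain from Proposition 2.3 and Lemma 2.2 (a) some $v\in W(\mu)$ with $\langle\mu'-\mu,H_v\rangle\ge0$.

Now let $\pi$ range over the probability measures on $W(\mu)$. The function $(\mu',\pi)\mapsto\int\langle\mu'-\mu,H_v\rangle\,\mathrm d\pi(v)$ is affine and continuous in each variable on a product of compact convex sets. Minimum and maximum may therefore be interchanged (Sion [1958]). Thus a single $\pi$ makes this function nonnegative for all $\mu'$. Put

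$$\alpha(x)=\int q_v^+(x)\,\mathrm d\pi(v),\qquad\beta(x)=\int q_v^-(x)\,\mathrm d\pi(v).$$

Take for $\mu'$ the smallest minimizer of $\mathcal H_{\alpha(x),\beta(x)}$ on $[a,b]$, which is measurable in $x$. It follows that $\mu_x$ is concentrated on the minimizers of $\mathcal H_{\alpha(x),\beta(x)}$ for a.a. $x$.

*Step 2: The pointwise minimizer is unique.* The hypothesis implies $\nu>0$ and $a+\delta<0<b-\delta$. Any two worst cases differ by at most $2\delta$, so their adjoint states differ by at most $2\delta L$ on $\Gamma$.

If $\alpha(x)>0$, then $q_v(x)>0$ for some worst case. Hence $\beta(x)\le2\delta L\le\nu(b-\delta)$, and the derivative $\nu t-\beta(x)$ of the Hamiltonian is positive on $(b-\delta,b)$. Likewise, $\beta(x)>0$ implies $\alpha(x)\le\nu(-a-\delta)$, and the derivative $\nu t+\alpha(x)$ is negative on $(a,a+\delta)$.

Remove $(b-\delta,b]$ from $[a,b]$ if $\alpha(x)>0$, and remove $[a,a+\delta)$ if $\beta(x)>0$. The remaining interval contains all minimizers. On it, $\alpha(x)h-\beta(x)\ell$ is affine, so the Hamiltonian is strictly convex. Thus $\mu_x$ is a Dirac measure.

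*Step 3: Conclusion.* A minimizing sequence has a subsequence converging in $\mathcal M$ to a minimizer $u\in U_{\rm ad}$. Then $u_n\rightharpoonup u$ and $u_n^2\rightharpoonup u^2$, so the convergence is strong. If $d\equiv0$, then (2.3) exhibits $\Phi$ as a supremum over $\theta$ of convex functions. The average in $\mathcal M$ of two different solutions would be a minimizer outside $U_{\rm ad}$. ☐

## 3 Application to Linear and Semilinear State Equations

In this section we decide whether the condition of Theorem 2.5 can be improved or made independent of $y_d$. We abbreviate $k=b-\delta$.

Two of the constructions use the same double well. Suppose that $\nu>0$, $a+\delta<0\le k$, and

$$0<\alpha<\nu\min\{\delta,-a-\delta\},\qquad\beta=\nu k+\frac\alpha2,\qquad\varepsilon=\frac\alpha{2\nu}.\tag{3.1}$$

Then $\mathcal H_{\alpha,\beta}$ is strictly decreasing on $[a,a+\delta]$. On $[a+\delta,b]$ we have $\ell(t)=t-\delta$ and $h(t)=b+\frac12(t-k)-\frac12|t-k|$, whence

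$$\mathcal H_{\alpha,\beta}(t)-\min_{[a,b]}\mathcal H_{\alpha,\beta}=\frac\nu2\big(|t-k|-\varepsilon\big)^2\quad\text{on }[a+\delta,b].\tag{3.2}$$

The minimizers are exactly the two points $k\pm\varepsilon\in(a+\delta,b)$.

### 3.1. Linear State Equation.

Let $d\equiv0$ and $K=S^*S$. Then $q_v-q_{v'}=K(v-v')$ on $\Gamma$ and $R_v(v')=\frac12\|S(v'-v)\|^2$. The operator $K$ is order preserving, and $K1=\tau|_\Gamma$ is strictly positive by Hopf's lemma. In particular, (2.1) holds with $L=\kappa$. Lemma 2.2 (a) also implies

$$\|K1_E\|_{C(\Gamma)}\to0\quad\text{as }|E|\to0.\tag{3.3}$$

**Theorem 3.1** (Sharp Threshold). *Let $d\equiv0$. Problem (1.1) has a solution for every $y_d\in L^s(\Omega)$ if and only if (1.3) holds. In that case the solution is unique, and every minimizing sequence converges to it strongly in $L^2(\Gamma)$.*

Sufficiency and the last sentence follow from Theorem 2.5. The proof of necessity needs three preparations. The first is a certificate of non-existence.

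**Lemma 3.2.** *Let $\mu\in\mathcal M$ and $\lambda\in(0,1]$. Suppose that $h_\mu\in W(\mu)$ and, if $\lambda<1$, that $\ell_\mu\in W(\mu)$. Put $H=\lambda H_{h_\mu}+(1-\lambda)H_{\ell_\mu}$ and assume the following.*

*(a) For a.a. $x$, the measure $\mu_x$ is concentrated on the minimizers of $H(x,\cdot)$.*

*(b) On a set $A$ of positive measure there are exactly two minimizers $t_-(x)<k<t_+(x)$, each of mass $1/2$.*

*Then (1.1) has no solution.*

*Proof.* Let $u$ be a solution. Proposition 2.3 and (2.4), used with $\theta\equiv1$ and $\theta\equiv0$, give

$$0\ge\varphi(u)-\Phi(\mu)\ge\int_\Gamma\big(H(x,u(x))-\min H(x,\cdot)\big)+\frac\lambda2\|S(h(u)-h_\mu)\|^2.$$

Both terms vanish. Almost everywhere on $A$, this means $u\in\{t_-,t_+\}$ and $h(u)=\frac12(h(t_-)+h(t_+))$. This contradicts $h(t_-)<b=h(t_+)$. ☐

Next we settle symmetric data.

**Proposition 3.3.** *Let $t_0=(a+b)/2$ and $r_0=r(t_0)$. Suppose that $\nu t_0=0$ and $y_d\equiv t_0$. Then (1.1) has a solution if and only if*

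$$\frac\nu2t^2\ge\kappa\,r_0\,(r_0-r(t))\quad\text{for all }t\in[a,b].\tag{3.4}$$

For example, if $-a=b\ge2\delta$ and $y_d=0$, then (3.4) reduces to $\nu b^2\ge\kappa\delta^2$.

*Proof.* Put $\Phi_0(\mu)=\frac12\|Sr_\mu\|^2+\frac\nu2\langle\mu,t^2\rangle$. Averaging $J(h_\mu)$ and $J(\ell_\mu)$ gives

$$\Phi(\mu)\ge\Phi_0(\mu)+\tfrac12\|S(m_\mu-t_0)\|^2.$$

If every $\mu_x$ is symmetric about $t_0$, then $m_\mu=t_0$. In this case $\Phi(\mu)=\Phi_0(\mu)$, because $|e|\le r_\mu$ implies $|Se|\le Sr_\mu$. Symmetrization leaves $\Phi_0$ unchanged, so $\min\Phi=\min\Phi_0$.

A solution $u$ therefore minimizes $\Phi_0$ and satisfies $m(u)=t_0=m(t_0)$. Since $h$ and $\ell$ are nondecreasing, this forces $r(u)=r_0$, and thus $\Phi_0(u)\ge\Phi_0(t_0)=\varphi(t_0)$. Consequently, (1.1) is solvable if and only if the constant $t_0$ minimizes the convex function $\Phi_0$. By the first-order condition, this holds if and only if $t_0$ minimizes $t\mapsto r_0\tau(x)r(t)+\frac\nu2t^2$ for a.a. $x\in\Gamma$. As $r\le r_0$ and $\tau$ is continuous, this is (3.4). ☐

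The lower-level problem maximizes a convex function, so first-order conditions do not identify its global solutions. We use the positivity of $K$ instead. The underlying link between such quadratic problems and minimum cuts is classical in finite dimensions (Picard and Ratliff [1975]).

**Lemma 3.4.** *For every $\eta>0$ there is $\gamma>0$ with the following property. If $\mu\in\mathcal M$ and $g\in C(\Gamma)$ satisfy*

$$\int_\Gamma g\,r_\mu=0,\qquad|g|\le Kr_\mu-\eta,\qquad\|g\|_{L^1(\Gamma)}\le\gamma,$$

*then both $e=r_\mu$ and $e=-r_\mu$ maximize $Q(e)=\int_\Gamma ge+\frac12\|Se\|^2$ subject to $|e|\le r_\mu$.*

*Proof.* Write $r$ for $r_\mu$. Clearly $Q(r)=Q(-r)$. Since $Q$ is convex and weakly continuous, it attains its maximum at an extreme point $e=r-2r1_E$, $E\subset\Gamma$. There,

$$Q(r)-Q(e)=2\int_Egr+2I(E),\qquad I(E):=\big(S(r1_E),S(r1_{\Gamma\setminus E})\big).$$

It suffices to show $|\int_Egr|\le I(E)$. Both sides are unchanged when $E$ is replaced by its complement.

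By (3.3), there is $\sigma\in(0,|\Gamma|/2)$ such that $\delta K1_E\le\eta$ whenever $|E|\le\sigma$. For these sets,

$$I(E)=\int_Er\,\big(Kr-K(r1_E)\big)\ge\int_Er\,|g|.$$

It remains to treat $\sigma\le|E|\le|\Gamma|-\sigma$. Here $I(E)\ge\delta^2I_0/4$, where

$$I_0=\min\Big\{(S\theta,S(1-\theta)):0\le\theta\le1,\ \sigma\le\int_\Gamma\theta\le|\Gamma|-\sigma\Big\}.$$

This minimum is attained because $S$ is compact, and it is positive by the strong maximum principle. Take $\gamma=\delta I_0/4$. ☐

*Proof of Theorem 3.1.* Suppose that (1.3) fails. After changing the signs of $u$, $v$ and $y_d$ if necessary, we may assume $b\le-a$. Then $\nu k<2\delta\kappa$.

**Case I: $\nu=0$, or $-a=b=\delta$.** We apply Proposition 3.3. If $\nu=0$, then (3.4) fails at $t=b$, since $r(b)=\delta/2<r_0$. If $-a=b=\delta$, then $r_0-r(t)=|t|/2$, and (3.4) fails for small $t\ne0$.

**Case II: $\nu>0$ and $k<0$.** One worst case suffices here. For every $\alpha\ge0$, the unique minimizer of $\mathcal H_{\alpha,0}$ on $[k,b]$ is $t_+=\min\{b,0\}>k$. The continuous function

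$$\alpha\mapsto\min_{[a,k]}\mathcal H_{\alpha,0}-\mathcal H_{\alpha,0}(t_+)$$

is positive at $0$ and tends to $-\infty$, because $h(a)<b$. Let $\alpha_*>0$ be a zero. By strict convexity on $[a,k]$, the function $\mathcal H_{\alpha_*,0}$ has exactly two minimizers $t_-<k<t_+$.

Choose a nonempty open set $B\subset\Gamma$ with $2\delta K1_B\le\alpha_*$. Choose $q\in C^\infty(\Gamma)$ with $q\ge\alpha_*$ on $\Gamma$, $q\ge2\delta\kappa$ outside $B$, and $q=\alpha_*$ on a nonempty open set $A\subset B$. On $A$, let $\mu_x=\frac12(\mathsf D_{t_-}+\mathsf D_{t_+})$. Elsewhere, let $\mu_x$ be the Dirac measure at the smallest minimizer of $\mathcal H_{q(x),0}$.

By Lemma 2.2 (d), there is $y_d$ with $q_{h_\mu}=q$ on $\Gamma$. For $0\le e\le2\delta$,

$$\tfrac12\|Se\|^2\le\|S(e1_B)\|^2+\|S(e1_{\Gamma\setminus B})\|^2\le\int_B2\delta\,(K1_B)\,e+\int_{\Gamma\setminus B}2\delta\kappa\,e\le\int_\Gamma qe.$$

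Hence $J(h_\mu-e)\le J(h_\mu)$, so $h_\mu\in W(\mu)$. Lemma 3.2 applies with $\lambda=1$.

**Case III: $\nu>0$ and $a+\delta<0\le k$.** Since $b\le-a$, this is the only remaining case. Put $c=\nu k\in[0,2\delta\kappa)$. We construct $\mu$ and $y_d$ so that $h_\mu$ and $\ell_\mu$ are both worst cases and (3.1) holds near a maximum point of $\tau|_\Gamma$.

*Step 1: Constants.* Fix $\rho_0>c/2$ such that $\rho_0<\delta\kappa/2$ if $c<\delta\kappa$, and $\rho_0<\delta\kappa$ otherwise. Fix $\lambda\in(0,1)$ so small that

$$2(1-\lambda)\rho_0>c,\qquad4\lambda\delta\kappa<\nu\min\{\delta,-a-\delta\}.\tag{3.5}$$

The affine function $G(\rho)=\big((2-3\lambda)\rho-2c\big)/(2-\lambda)$ satisfies

$$\rho+G(\rho)=\frac{4(1-\lambda)\rho-2c}{2-\lambda},\qquad\rho-G(\rho)=\frac{2\lambda\rho+2c}{2-\lambda},\tag{3.6}$$

and therefore

$$(1-\lambda)(\rho-G(\rho))=c+\tfrac\lambda2(\rho+G(\rho)).\tag{3.7}$$

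Both expressions in (3.6) are increasing and positive at $\rho_0$. We can thus fix $\eta>0$ with

$$|G(\rho)|\le\rho-\eta\ \text{ for }\rho\ge\rho_0,\qquad\eta\le\tfrac\delta4\min_\Gamma\tau,\qquad\eta\le\lambda\delta\kappa.$$

Let $\gamma$ be given by Lemma 3.4.

*Step 2: Localization.* Let $B\subset\Gamma$ be a small open neighborhood of a point where $\tau=\kappa$. Take $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$ and $\chi=1$ on a nonempty open set $A$. For $\mu\in\mathcal M$, define

$$g_\mu=\chi\,G(Kr_\mu)-(1-\chi)\,e_\mu,\qquad e_\mu=\frac{\int_\Gamma\chi\,G(Kr_\mu)\,r_\mu}{\int_\Gamma(1-\chi)\,r_\mu}\in\mathbb R,$$

$$\alpha_\mu=\lambda(Kr_\mu+g_\mu),\qquad\beta_\mu=(1-\lambda)(Kr_\mu-g_\mu).$$

Then $\int_\Gamma g_\mu r_\mu=0$. Since $0\le Kr_\mu\le\delta\kappa$, both $e_\mu$ and $\|g_\mu\|_{L^1(\Gamma)}$ are $O(|B|)$, uniformly in $\mu$ and $\chi$. Using also (3.3), we fix $B$ so small that $|e_\mu|\le\eta$ and $\|g_\mu\|_{L^1(\Gamma)}\le\gamma$ for all $\mu$, and that on $B$

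$$\tfrac\delta2\tau\ge\rho_0\ \text{ if }c<\delta\kappa,\qquad\delta K1_{\Gamma\setminus B}\ge\rho_0\ \text{ if }c\ge\delta\kappa.\tag{3.8}$$

*Step 3: A fixed point.* On $A$, (3.6) gives $|\alpha_\mu|\le4\lambda\delta\kappa$. By (3.5), the points $k\pm\alpha_\mu(x)/(2\nu)$ then lie in $[a,b]$. Let $T(\mu)$ consist of all $\mu'\in\mathcal M$ such that

- for a.a. $x\in A$, $\mu'_x$ is the average of the Dirac measures at $k\pm\alpha_\mu(x)/(2\nu)$;
- for a.a. $x\notin A$, $\mu'_x$ is concentrated on the minimizers of $\mathcal H_{\alpha_\mu(x),\beta_\mu(x)}$.

The set $T(\mu)$ is nonempty and convex. The second condition is equivalent to

$$\big\langle\mu',\,1_{\Gamma\setminus A}\,(\mathcal H_{\alpha_\mu,\beta_\mu}-\min\mathcal H_{\alpha_\mu,\beta_\mu})\big\rangle=0.$$

Since $\mu\mapsto(\alpha_\mu,\beta_\mu)$ is continuous into $C(\Gamma)^2$, both conditions pass to limits, and $T$ has closed graph. Such a map on a compact convex subset of a locally convex Hausdorff space has a fixed point (Glicksberg [1952]). Fix $\mu\in T(\mu)$.

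*Step 4: $Kr_\mu\ge\rho_0$ on $B$.* If $c<\delta\kappa$, this follows from $r_\mu\ge\delta/2$ and (3.8). If $c\ge\delta\kappa$, then outside $B$

$$\beta_\mu\le(1-\lambda)(1+\lambda)\delta\kappa<\nu k,\qquad\alpha_\mu\le2\lambda\delta\kappa<\nu(-a-\delta).$$

There the Hamiltonian is strictly decreasing on $[a,a+\delta]$ and strictly increasing on $[k,b]$. Hence $\mu_x$ is concentrated on $[a+\delta,k]$, so $r_\mu=\delta$ outside $B$. Again (3.8) gives the claim.

*Step 5: The desired state.* By Step 4, $|G(Kr_\mu)|\le Kr_\mu-\eta$ on $B$. Moreover, $|e_\mu|\le\eta\le Kr_\mu-\eta$ on $\Gamma$. Thus $|g_\mu|\le Kr_\mu-\eta$.

The function $Kr_\mu$ is the trace of a $W^{2,s}$ function, so $g_\mu\in W^{2-1/s,s}(\Gamma)$. By Lemma 2.2 (d), there is $y_d$ with $q_{m_\mu}=g_\mu$ on $\Gamma$. For this desired state,

$$J(m_\mu+e)=J(m_\mu)+\int_\Gamma g_\mu e+\tfrac12\|Se\|^2,$$

and Lemma 3.4 yields $h_\mu,\ell_\mu\in W(\mu)$. On $\Gamma$, their adjoint states are $g_\mu+Kr_\mu>0$ and $g_\mu-Kr_\mu<0$. Consequently,

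$$\lambda H_{h_\mu}+(1-\lambda)H_{\ell_\mu}=\mathcal H_{\alpha_\mu,\beta_\mu}.$$

On $A$, the pair $(\alpha_\mu,\beta_\mu)$ satisfies (3.1), by (3.5) and (3.7). In view of (3.2) and $\mu\in T(\mu)$, Lemma 3.2 shows that (1.1) has no solution. ☐

**Remark 3.5.** Since $\int_\Gamma\tau=|\Omega|$, we have $\kappa\ge|\Omega|/|\Gamma|$. For a ball of radius $R$, equality holds and $\kappa=R/N$.

The existence part of Theorem 3.1 is not caused by hidden semi-continuity. Note that (1.3) implies $2\delta<b-a$.

**Proposition 3.6.** *Let $d\equiv0$ and $2\delta<b-a$. For every $\nu\ge0$ and every $y_d$, the function $\varphi$ fails to be weakly lower semi-continuous on $U_{\rm ad}$.*

*Proof.* The mean value of $y_d$ is less than $b-\delta$ or greater than $a+\delta$. By symmetry we assume the former, so that $J(b)>J(b-2\delta)$. Let $u\equiv k$.

Every $v\in W(u)$ satisfies $\int_\Gamma q_v^+>0$. Otherwise $q_v\le0$ on $\Gamma$, and convexity would give $J(b-2\delta)\ge J(v)\ge J(b)$.

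For small $\varepsilon>0$, let $\mu^\varepsilon_x=\frac12(\mathsf D_{k-\varepsilon}+\mathsf D_{k+\varepsilon})$ and $v_\varepsilon\in W(\mu^\varepsilon)$. Then $\ell_{\mu^\varepsilon}=\ell(u)$ and $h_{\mu^\varepsilon}=h(u)-\varepsilon/2$, so (2.4) gives

$$\varphi(u)\ge\Phi(\mu^\varepsilon)+\frac\varepsilon2\int_\Gamma q_{v_\varepsilon}^+-\frac\nu2\varepsilon^2|\Gamma|.$$

By Proposition 2.3 and Lemma 2.2 (a), the integral stays away from zero as $\varepsilon\searrow0$. Hence $\Phi(\mu^\varepsilon)<\varphi(u)$ for some $\varepsilon$. Controls $u_n\in U_{\rm ad}$ converging to $\mu^\varepsilon$ in $\mathcal M$ satisfy $u_n\rightharpoonup u$ and $\varphi(u_n)\to\Phi(\mu^\varepsilon)$. ☐

### 3.2. Convex or Concave Nonlinearity.

In the linear case, the difference of two adjoint states does not depend on $y_d$. With a nonlinearity, the desired state can be used to make this difference large.

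Let $y_a,y_b$ be the states of the constant controls $a,b$. The graphs of all admissible states lie in the connected set

$$Z=\{(x,y)\in\overline\Omega\times\mathbb R:y_a(x)\le y\le y_b(x)\}.$$

Let $\tau_D$ solve $-\Delta\tau_D=1$ in $\Omega$ with $\tau_D=0$ on $\Gamma$, and put $\kappa_D=\max_\Gamma|\partial_n\tau_D|$.

**Theorem 3.7** (Loss of the Threshold). *Suppose that $d_{yy}$ has no zero in $Z$ and that*

$$\nu\,(\min\{b,-a\}-\delta)>\delta\,\kappa_D.\tag{3.9}$$

*Then there is $y_d\in L^s(\Omega)$ for which (1.1) has no solution.*

Condition (3.9) does not involve $d$. On a ball we have $\kappa_D=\kappa$, so (1.3) implies (3.9). There, an arbitrarily small positive multiple of $e^y$ destroys solvability for some desired state at every choice of parameters satisfying (1.3).

By the sign change used before, which replaces $d(x,y)$ by $-d(x,-y)$, we may assume $d_{yy}>0$ on $Z$. Condition (3.9) gives $\nu>0$, $a+\delta<0<k$ and $c:=\nu k>\delta\kappa_D$. Put $\underline v\equiv b-2\delta=\ell(k)$ and $\overline v\equiv b=h(k)$.

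**Lemma 3.8.** *In this situation there is $y_d^0\in C^\infty(\overline\Omega)$ for which the following holds.*

*(a) The maximizers of $J$ subject to $\underline v\le v\le\overline v$ are exactly $\underline v$ and $\overline v$.*

*(b) $q_{\underline v}<0$ on $\overline\Omega$, $q_{\underline v}=-c$ on $\Gamma$, and $q_{\overline v}>0$ on $\Gamma$.*

*Proof.* The states $\underline y,\overline y$ of $\underline v,\overline v$ are smooth, and $\bar z=\overline y-\underline y$ satisfies $0<\bar z\le2\delta$ on $\overline\Omega$. By strict convexity, the secant slope $d_*=(d(\overline y)-d(\underline y))/\bar z$ satisfies

$$\sigma_-:=d_*-d_y(\underline y)>0,\qquad\sigma_+:=d_y(\overline y)-d_*>0\qquad\text{on }\overline\Omega.$$

Put $\mathcal A_-=-\Delta+d_y(\underline y)$, $\mathcal A_*=-\Delta+d_*$ and $\mathcal A_+=-\Delta+d_y(\overline y)$.

Let $w$ solve $\mathcal A_-w=\bar z/2$ in $\Omega$ with $w=c$ on $\Gamma$. By comparison, $0<w\le c+\delta\tau_D$. Hence $f:=c+\partial_nw\ge c-\delta\kappa_D>0$.

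We claim that there is $\omega\in C^\infty(\overline\Omega)$ with

$$\omega\ge0,\quad\mathcal A_-\omega\ge0\ \text{ in }\Omega,\qquad\omega=0,\quad\partial_n\omega=-f,\quad\mathcal A_-\omega=\partial_n\mathcal A_-\omega=0\ \text{ on }\Gamma.$$

Let $\varrho=\operatorname{dist}(\cdot,\Gamma)$. In normal coordinates, set $\omega_0=f\varrho+f_2\varrho^2+f_3\varrho^3+f_4\varrho^4$. The operator $\mathcal A_-$ equals $-\partial_\varrho^2$ plus terms of order at most one in $\partial_\varrho$. Thus $f_2,f_3,f_4\in C^\infty(\Gamma)$ can be chosen successively so that $\mathcal A_-\omega_0=\varrho^2+O(\varrho^3)$. On a thin collar $\{0<\varrho\le\varrho_0\}$ we then have $\omega_0>0$ and $\mathcal A_-\omega_0\ge0$.

Let $P$ be smooth, concave and nondecreasing on $[0,\infty)$, equal to the identity near $0$, and constant beyond $\frac12\min_{\{\varrho=\varrho_0\}}\omega_0$. Define $\omega=P(\omega_0)$ on the collar and extend it by that constant. The claim follows from $d_y\ge0$ and

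$$\mathcal A_-\omega=P'(\omega_0)\,\mathcal A_-\omega_0-P''(\omega_0)|\nabla\omega_0|^2+d_y(\underline y)\big(P(\omega_0)-P'(\omega_0)\,\omega_0\big)\ge0.$$

Now set

$$\zeta=\frac{\mathcal A_-\omega}{\sigma_-},\qquad y_d^0=\tfrac12(\underline y+\overline y)+\mathcal A_*\zeta.$$

Then $\zeta\ge0$ in $\Omega$ and $\zeta=\partial_n\zeta=0$ on $\Gamma$.

(a): For $\underline v\le v\le\overline v$, the function $z=y_v-\underline y$ lies between $0$ and $\bar z$. Convexity gives $\mathcal A_*z=d_*z-(d(y_v)-d(\underline y))\ge0$. Integrating by parts, we find

$$J(v)-J(\underline v)=-\frac12\int_\Omega z(\bar z-z)-\int_\Omega\zeta\,\mathcal A_*z\le0.$$

Equality holds for $v=\underline v$ and $v=\overline v$. For any other $v$, the strong maximum principle gives $0<z<\bar z$ in $\Omega$, and the inequality is strict.

(b): The adjoint equations read

$$\mathcal A_-(q_{\underline v}+\zeta)=-\tfrac12\bar z-\sigma_-\zeta=-\mathcal A_-(w+\omega),\qquad\mathcal A_+(q_{\overline v}+\zeta)=\tfrac12\bar z+\sigma_+\zeta>0.$$

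Both $\zeta$ and $w+\omega$ satisfy the homogeneous Robin condition. Hence $q_{\underline v}=-(\zeta+w+\omega)$, and $q_{\overline v}+\zeta>0$ on $\overline\Omega$. This proves (b). ☐

*Proof of Theorem 3.7.* We perturb $y_d^0$ so that the worst case near $\overline v$ receives a small weight $\lambda>0$.

*Step 1: The desired state.* For $\lambda\in\mathbb R$, $v\in C(\Gamma)$ and $y_d\in L^s(\Omega)$, define

$$F(\lambda,v,y_d)=\Big(v-b+\frac\lambda{4\nu}q_v,\ \ (1-\lambda)q_{\underline v}+\frac\lambda2q_v+c,\ \ J(v)-J(\underline v)\Big),$$

where $J$ and the adjoint states are formed with $y_d$. This is a $C^1$ map into $C(\Gamma)\times W^{2-1/s,s}(\Gamma)\times\mathbb R$. By Lemma 3.8, it vanishes at $(0,\overline v,y_d^0)$. Its derivative there with respect to $(v,y_d)$ is

$$(\dot v,\dot y)\mapsto\Big(\dot v,\ -(\mathcal A_-^{-1}\dot y)|_\Gamma,\ \int_\Gamma q_{\overline v}\,\dot v-\int_\Omega\bar z\,\dot y\Big),$$

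where the inverse refers to homogeneous Robin data.

The first two components can be prescribed by Lemma 2.2 (d). Now take $\dot v=0$ and $\dot y=\mathcal A_-\phi$ with $0\le\phi\in C_c^\infty(\Omega)$, $\phi\ne0$. Since $\mathcal A_-\bar z=-\sigma_-\bar z$, this pair is mapped to $(0,0,\int_\Omega\sigma_-\bar z\phi)\ne0$. The derivative therefore has a bounded right inverse.

We apply the implicit function theorem on the range of this right inverse. For small $\lambda>0$ it provides $(v^\lambda,y_d^\lambda)$ with $F(\lambda,v^\lambda,y_d^\lambda)=0$, converging to $(\overline v,y_d^0)$ as $\lambda\searrow0$.

From now on, the desired state is $y_d^\lambda$. Since $s>N/2$, the adjoint states depend continuously on $y_d$ in $C(\overline\Omega)$, uniformly over $U_{\rm ad}$. For small $\lambda$, we thus have $q_{\underline v}<0$ on $\overline\Omega$ and $q_{v^\lambda}>0$ on $\Gamma$, and $q_{v^\lambda}$ is bounded on $\overline\Omega$ independently of $\lambda$.

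*Step 2: The relaxed control.* On $\Gamma$, put $\alpha=\lambda q_{v^\lambda}$, $\beta=-(1-\lambda)q_{\underline v}$ and $\varepsilon=\alpha/(2\nu)$. By the second component of $F=0$, (3.1) holds on all of $\Gamma$ for small $\lambda$. Let $\mu_x=\frac12(\mathsf D_{k-\varepsilon(x)}+\mathsf D_{k+\varepsilon(x)})$. By the first component,

$$\ell_\mu=\underline v,\qquad h_\mu=b-\varepsilon/2=v^\lambda.$$

We show that $W(\mu)=\{\ell_\mu,h_\mu\}$ for small $\lambda$. Consider any $\lambda_n\searrow0$ with worst cases $v_n\rightharpoonup v$. In the limit problem we have $J(v)\ge J(\underline v)$, so $v\in\{\underline v,\overline v\}$ by Lemma 3.8 (a). By Lemma 3.8 (b) and uniform convergence, $q_{v_n}$ has a strict sign on $\Gamma$ for large $n$. Lemma 2.4 then gives $v_n\in\{\underline v,v^{\lambda_n}\}$. Thus $W(\mu)\subset\{\ell_\mu,h_\mu\}$ for small $\lambda$, and equality follows from the third component of $F=0$.

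*Step 3: No solution exists.* Put $H=\lambda H_{h_\mu}+(1-\lambda)H_{\ell_\mu}=\mathcal H_{\alpha,\beta}$. For $u\in U_{\rm ad}$, define

$$E(u)=\int_\Gamma\big(H(x,u(x))-\min H(x,\cdot)\big),\qquad D(u)=\|S(\ell(u)-\ell_\mu)\|^2.$$

By (2.4),

$$\varphi(u)-\Phi(\mu)\ge E(u)+(1-\lambda)R_{\ell_\mu}(\ell(u))+\lambda R_{h_\mu}(h(u)).$$

In what follows, the positive constants $c_1,C_1,C_2,C_3$ do not depend on $u$ or on small $\lambda$. Since $q_{\ell_\mu}<0$ and $d(x,\cdot)$ is convex on the sections of $Z$, Lemma 2.2 (b) and (c) give

$$R_{\ell_\mu}(\ell(u))\ge c_1D(u),\qquad R_{h_\mu}(h(u))\ge-C_1\|S(h(u)-h_\mu)\|^2.$$

To control the negative term, let $\xi=h(u)-h_\mu-\frac12(\ell(u)-\ell_\mu)$. Where $u\ge a+\delta$, we have $\xi=-\frac12(|u-k|-\varepsilon)$, and by (3.2) the integrand of $E(u)$ equals $2\nu\xi^2$. Where $u<a+\delta$, that integrand is at least $\frac\nu2(k-a-\delta-\varepsilon)^2\ge\frac\nu2k^2>0$, while $|\xi|\le2(b-a)$. Hence $\|\xi\|^2_{L^2(\Gamma)}\le C_2E(u)$, and so

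$$\|S(h(u)-h_\mu)\|^2\le C_3\,\big(D(u)+E(u)\big).$$

For sufficiently small $\lambda$ we conclude that

$$\varphi(u)-\Phi(\mu)\ge\tfrac12E(u)+\tfrac{c_1}2D(u)\qquad\text{for all }u\in U_{\rm ad}.$$

If $u$ solved (1.1), the left-hand side would be nonpositive by Proposition 2.3. Then $E(u)=0$ gives $|u-k|=\varepsilon>0$ a.e., whereas $D(u)=0$ gives $u=k$ a.e. This is a contradiction. ☐

**Remark 3.9.** For semilinear equations the classification is not complete. Theorem 3.7 does not cover parameters violating (3.9), nor nonlinearities whose second derivative vanishes somewhere in $Z$. We make no claim about solvability for all desired states in those cases.

## References

A. Ahmad Ali, K. Deckelnick, and M. Hinze. Global minima for semilinear optimal control problems. *Computational Optimization and Applications*, 65:261–288, 2016.

I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society*, 3:170–174, 1952.

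P. Grisvard. *Elliptic Problems in Nonsmooth Domains.* Pitman, Boston, 1985.

R. Herzog and F. Schmidt. Weak lower semi-continuity of the optimal value function and applications to worst-case robust optimal control problems. *Optimization*, 61:685–697, 2012. Numbering as in the preprint of February 28, 2011.

H. Lou. Existence of optimal controls for semilinear elliptic equations without Cesari-type conditions. *ANZIAM Journal*, 45:115–131, 2003.

M. Palladino. Necessary conditions for adverse control problems expressed by relaxed derivatives. *Set-Valued and Variational Analysis*, 24:659–678, 2016.

J.-C. Picard and H. D. Ratliff. Minimum cuts and related problems. *Networks*, 5:357–370, 1975.

D. Pighin. Nonuniqueness of minimizers for semilinear optimal control problems. *Journal of the European Mathematical Society*, 25:2127–2162, 2023.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

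F. Tröltzsch. *Optimal Control of Partial Differential Equations.* American Mathematical Society, Providence, 2010.

R. B. Vinter. Minimax optimal control. *SIAM Journal on Control and Optimization*, 44:939–968, 2005.

D. Wachsmuth. Iterative hard-thresholding applied to optimal control problems with $L^0(\Omega)$ control cost. *SIAM Journal on Control and Optimization*, 57:854–879, 2019.

J. Warga. *Optimal Control of Differential and Functional Equations.* Academic Press, New York, 1972.
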